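# The Admissible Shifts in the Sprecher–Köppen Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The numerical form of Kolmogorov's theorem is*

$$f(x_1,\dots,x_n)=\sum_{q=0}^{m}\Phi_q\Big[\sum_{p=1}^{n}\alpha_p\psi(x_p+qa)\Big],\qquad n\ge2,$$

*where ψ is an explicit function built from digits in a base γ, and the shift is $a=1/(\gamma(\gamma-1))$. We ask which other shifts can be used with the same function ψ, taken in Köppen's corrected form. Let $\gamma\ge 4n+2$, and let the weights $\alpha_p$ be positive algebraic numbers, linearly independent over the rationals. We prove that the formula represents every continuous function on the unit cube, for some m, if and only if none of $a,2a,\dots,2na$ has a terminating expansion in base γ. In that case $4n+1$ terms suffice. For $\gamma\ge2n+2$ the same criterion holds for almost all weights, and for almost all weights every rational shift that meets it needs only the optimal $2n+1$ terms.*

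**Keywords**—Superpositions, Kolmogorov, Köppen's function, Feedforward neural networks, Cantor sets, Subspace Theorem.

## 1. INTRODUCTION

Kolmogorov (1957) proved that continuous functions on the cube $\mathscr E^n=[0,1]^n$ can be assembled from continuous functions of one variable by addition. In the form given to this theorem by Sprecher (1965), the inner functions are multiples of translates of a single function:

$$f(x)=\sum_{q=0}^{m}\Phi_q(y_q(x)),\qquad y_q(x)=\sum_{p=1}^{n}\alpha_p\psi(x_p+qa),\tag{1}$$

with $m=2n$. Hecht-Nielsen (1987) read this formula as a neural network whose hidden units $y_q$ do not depend on $f$. Sprecher (1996) proposed a function ψ computable from digits in a base $\gamma\ge2n+2$. Köppen (2002) corrected its definition, and Braun & Griebel (2009) proved that the corrected function is continuous and increasing. It underlies later quantitative work, such as Montanelli & Yang (2020).

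The hidden units differ from one another only through the shift $a$. The papers on the explicit function use $a=1/(\gamma(\gamma-1))$, and Sprecher (1996) remarks that this number may be divided by a power of γ. These values come from the method of proof. At each rank, ψ is nearly constant outside a periodic family of gaps, and $a$ is chosen to make the $2n+1$ translates of that family disjoint. For a shift such as $\sum_r\gamma^{-r!}$ the translates overlap at all large ranks, and the method says nothing. Yet a computer rounds the shift, and recent networks modelled on (1) treat it as a trainable parameter (Hägg et al., 2025).

The present paper determines the shifts that can be used with Köppen's function. For $\gamma\ge4n+2$ and linearly independent algebraic weights, there is exactly one obstruction: two of the translations $0,a,\dots,2na$ must not differ by a terminating number. Thus every irrational shift can be used, while every truncation of its expansion fails, however many hidden units are added.

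To my knowledge this question has not been considered before. The category proofs of Hedberg (1971) and Kahane (1975) select the inner functions after the constants. Dzhenzher & Freedman (2025) construct inner functions that tolerate a prescribed countable family of deformations of the hidden layer, and Dzhenzher (2026) obtains approximate representations when the sums $y_q$ are translated. Here the inner function is given, the representation is exact, and the shift ranges over the real line.

Three observations replace the disjointness of the gaps. First, the gaps can be reduced to Cantor sets, and a short arithmetic progression meets such a set at most twice unless it is periodic. Second, the Subspace Theorem separates the points that avoid these sets. Third, a coordinate that falls into the Cantor sets of two hidden units has some of its digits prescribed, and this limits the harm it can do in either unit. The dual formulation in terms of measures, and the lower bound $2n+1$, are taken from Sternfeld (1985, 1989). The use of the Subspace Theorem on lacunary expansions follows Corvaja & Zannier (2002).

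## 2. MAIN RESULTS

Fix integers $n\ge2$ and $\gamma\ge4$, and put

$$\varepsilon_k=\gamma^{-\frac{n^k-1}{n-1}},\qquad\text{so that}\quad \varepsilon_1=1/\gamma,\quad\varepsilon_{k+1}=\varepsilon_k^{\,n}/\gamma .$$

A *cell of rank* $k$ is an interval $J=[d,d+\gamma^{-k})$ with $d\in\gamma^{-k}\mathbb Z$, and its *increment* is $w(J)=\psi(d+\gamma^{-k})-\psi(d)$. Köppen's function $\psi:\mathbb R\to\mathbb R$ is the continuous function determined by two rules:

- $\psi(d)=d$ for $d\in\gamma^{-1}\mathbb Z$.
- For $k\ge2$, when a cell of rank $k-1$ is divided into γ cells of rank $k$, each of the first $\gamma-2$ receives the increment $\varepsilon_k$, and the last two share the remainder equally.

The weights $\alpha=(\alpha_1,\dots,\alpha_n)$ are always positive, and "almost every" refers to Lebesgue measure. We call formula (1) *universal* if every continuous $f:\mathscr E^n\to\mathbb R$ has such a representation with continuous $\Phi_q$.

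A real number *terminates* if it belongs to $\gamma^{-k}\mathbb Z$ for some $k$. Let $v(a)$ be the least positive integer $j$ for which $ja$ terminates. For rational $a$ this is the largest divisor of the denominator that is prime to γ. For irrational $a$ we put $v(a)=\infty$.

**THEOREM 1.** *(a) If $v(a)\le2n$, then (1) is not universal for any weights and any $m$.*

*(b) Let $\gamma\ge4n+2$, and let the weights be algebraic and linearly independent over $\mathbb Q$. Then (1) is universal with $m=4n$ for every real $a$ such that $v(a)>2n$.*

Fewer than $2n+1$ terms never suffice (Sternfeld, 1985). The next two theorems give conditions under which this number is attained. For real $b$ let

$$N(b,M)=\#\Big\{1\le r\le M:\ \operatorname{dist}(\gamma^rb,\mathbb Z)\ge\frac1{2\gamma}\Big\}.$$

Call $b$ *sparse* if, for every $\delta>0$, we have $N(b,M)<M^\delta$ for infinitely many $M$. We check in Section 5 that the sparse numbers form a set of Hausdorff dimension zero, and that a rational number is sparse exactly when it terminates.

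**THEOREM 2.** *Let $\gamma\ge2n+2$, and suppose that none of $a,2a,\dots,2na$ is sparse. Then (1) is universal with $m=2n$ for almost every α. The exceptional set of weights may depend on $a$.*

**COROLLARY 1.** *Let $\gamma\ge2n+2$. For almost every α, the following hold simultaneously for all shifts.*

*(a) For real $a$, formula (1) is universal for some $m$ if and only if $v(a)>2n$.*

*(b) For rational $a$, formula (1) is universal with $m=2n$ if and only if $v(a)>2n$.*

**THEOREM 3.** *Let $\gamma\ge4$, and let the weights be algebraic and linearly independent over $\mathbb Q$. Then (1) is universal with $m=2n$ if $2n<v(a)\le\gamma-1$, or if the expansion of $a$ contains every finite block of digits.*

The second case covers almost every shift, and it does not require the base to grow with $n$. I do not know whether $2n+1$ terms suffice throughout Theorem 1(b).

The proofs rest on two lemmas. Call the digits $\gamma-2$ and $\gamma-1$ *high*, and the others *low*. Let

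$$C=\Big\{\sum_{r\ge1}i_r\gamma^{-r}:\ \text{every }i_r\text{ is high}\Big\}\subset\Big[\frac{\gamma-2}{\gamma-1},\,1\Big].$$

For $\theta\in\mathbb R/\mathbb Z$ put

$$s_m(\theta)=\max_\tau\ \#\{0\le q\le m:\ \tau+q\theta\in C \bmod 1\}.$$

**LEMMA 1.** *If $m\le\gamma-2$ and $s_m(\theta)\ge3$, then $j\theta=0$ for some integer $j$ with $1\le j\le m/2$.*

Let $c:[0,1]\to[0,1]$ be the Cantor function of $C$. It is continuous and nondecreasing, vanishes to the left of $C$, and satisfies

$$c\Big(\frac{\gamma-2+e+\tau}{\gamma}\Big)=\frac{e+c(\tau)}2\qquad(e=0,1;\ 0\le\tau\le1).$$

The *depth* $D_k(t)$ of a real number $t$ is the least integer $\ell\ge0$ such that $c(\{\gamma^kt\})\in2^{-\ell}\mathbb Z$, or ∞ if there is none. Braces denote the fractional part.

Write $\xi(z)=\sum_p\alpha_p\psi(z_p)$, and let $|z|$ be the maximum norm. We call α *separating* if, for all positive integers $R,I$ and all $\eta>0$, the following holds for every sufficiently large $k$:

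$$z,z'\in[-R,R]^n,\quad \xi(z)=\xi(z'),\quad D_k(z_p),D_k(z'_p)\le k^I\ \text{ for all }p\quad\Longrightarrow\quad|z-z'|<\eta .$$

**LEMMA 2.** *Almost every α is separating. So is every α whose entries are algebraic and linearly independent over $\mathbb Q$.*

The positive results above make no claim about the weights of Sprecher (1996). Those satisfy $\alpha_2=\alpha_1\psi(1/(\gamma-1))$, so they are not separating.

## 3. THE CASE $n=2$

Take $n=2$, $\gamma=10$ and $\alpha=(1,\sqrt2)$, so that

$$y_q=\psi(x_1+qa)+\sqrt2\,\psi(x_2+qa).$$

Since $v(a)$ is prime to 10 when it is finite, the shifts that fail are exactly those for which $3a$ is a terminating decimal. Table 1 gives examples.

**TABLE 1. The least number of terms for $n=2$, $\gamma=10$, $\alpha=(1,\sqrt2)$**

| Shift $a$ | $v(a)$ | Number of terms |
|---|---|---|
| $1/90$ | 9 | 5 |
| $0.0111$, or any binary floating-point number | 1 | no number suffices |
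| $1/30$ | 3 | no number suffices |
| $1/70$ | 7 | 5 |
| $1/99$ | 99 | at most 9 |
| $0.123456789101112\ldots$ | ∞ | 5 |
| any irrational number, such as $\sum_r10^{-r!}$ | ∞ | at most 9 |

For $a=1/99$, Theorem 2 lowers the count to 5 when $\sqrt2$ is replaced by almost any other positive weight.

## 4. STRUCTURE OF ψ

Since $\varepsilon_{k-1}\ge\gamma\varepsilon_k$, induction gives $\varepsilon_k\le w(J)\le2^{-k}$ for every cell of rank $k$. Hence the rules of Section 2 do define a continuous, strictly increasing function. Induction also gives

$$\psi(\gamma^{-k}\mathbb Z)\subset2^{1-k}\varepsilon_k\mathbb Z.\tag{2}$$

For $t$ in the cell $J=[d,d+\gamma^{-k})$ define

$$\psi_k(t)=\psi(d)+w(J)\,c(\{\gamma^kt\}).$$

The digits of $t$ will mean those of the expansion of $\{t\}$ that does not end in an infinite string of digits $\gamma-1$. Let $k\ge2$ and let $i$ be the $k$th digit of $t$. The subdivision rule and the functional equation of $c$ give

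$$\psi_k(t)=\psi_{k-1}(t)+\varepsilon_kg_k(t),\qquad
g_k(t)=\begin{cases}i+c(\{\gamma^kt\})&\text{if $i$ is low},\\[2pt](\gamma-2)\big(1-c(\{\gamma^{k-1}t\})\big)&\text{if $i$ is high}.\end{cases}\tag{3}$$

We have $0\le g_k\le\gamma-2$, and $\psi_k\to\psi$ because $|\psi_k-\psi|\le2^{-k}$. Therefore

$$0\le\psi-\psi_k\le\gamma\,\varepsilon_{k+1}.\tag{4}$$

Thus on each cell ψ is an affine copy of $c$, up to a doubly exponentially small error.

If the first low digit of τ is in place $s+1$, then $c(\tau)\in2^{-s}\mathbb Z$. This fact, the definition of $\psi_k$, and formulas (2) and (3) yield the following properties of depth.

**(D1)** If $D_k(t)>\ell\ge0$, then the digits of $t$ in places $k+1,\dots,k+\ell$ are high. The number $\{\gamma^kt\}$ is then within $\gamma^{-\ell}$ of $C$, and it lies in the open interval $(\frac{\gamma-2}{\gamma-1},1)$.

**(D2)** On the set $\{t\in[-R,R]:D_k(t)\le\ell\}$, the function $\psi_k$ takes $O(R\gamma^k2^\ell)$ values.

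**(D3)** If $k\ge2$, $D_k(t)\le\ell$ and $Q=2^{k+\ell}$, then $Q\psi_{k-1}(t)/\varepsilon_{k-1}$ and $Qg_k(t)$ are integers.

## 5. PROOFS

We use four known results.

**(A)** (Sternfeld, 1985.) Let $X$ be a compact metric space of dimension $n\ge2$, and let $\varphi_1,\dots,\varphi_j$ be continuous real functions on $X$. If every continuous function on $X$ has the form $\sum_i\Phi_i\circ\varphi_i$ with continuous $\Phi_i$, then $j\ge2n+1$.

**(B)** Let $y\mu$ denote the image of a finite signed Borel measure μ under a map $y$, and let $\|\cdot\|$ be total variation. Formula (1) is universal if

$$\sum_{q=0}^m\|y_q\mu\|\ge\|\mu\|\quad\text{for every such }\mu\text{ on }\mathscr E^n.\tag{5}$$

Indeed, (5) says that the adjoint of $(\Phi_q)\mapsto\sum_q\Phi_q\circ y_q$ is bounded below, so this operator is onto (see Sternfeld, 1989).

**(C)** (Subspace Theorem; Schlickewei, 1977; see Bilu, 2008.) Let $L_1,\dots,L_h$ be linearly independent linear forms in $h$ variables with real algebraic coefficients, and let $S$ be a finite set of primes. The nonzero $X\in\mathbb Z^h$ with

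$$\prod_{i=1}^h\Big(|L_i(X)|\prod_{\pi\in S}|X_i|_\pi\Big)\le|X|^{-1/2}$$

lie in finitely many proper rational subspaces. Here $|\cdot|_\pi$ is the π-adic absolute value.

**(D)** (Schmidt, 1970.) If $\beta_1,\dots,\beta_h$ are real algebraic numbers, linearly independent over $\mathbb Q$, then there is $c_0>0$ such that $|\beta\cdot Z|\ge c_0|Z|^{1/2-h}$ for all nonzero $Z\in\mathbb Z^h$.

*Proof of Lemma 1.* Suppose that $\tau+q_i\theta\equiv\tau_i\in C$ for $q_0<q_1<q_2$. Put $j=q_1-q_0$ and $j'=q_2-q_1$. The number

$$j'(\tau_1-\tau_0)-j(\tau_2-\tau_1)$$

is an integer. Its absolute value is at most $(j+j')/(\gamma-1)<1$, so it is zero.

Expand each $\tau_i$ in high digits, and let $\tau_i^{(r)}$ be obtained by deleting the first $r$ of them. Then $\tau_i^{(r)}\in C$ and $\tau_i^{(r)}\equiv\gamma^r\tau_i$, so the same argument gives

$$(j+j')\tau_1^{(r)}=j'\tau_0^{(r)}+j\tau_2^{(r)}\qquad(r\ge0).$$

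The digits $\gamma\tau_i^{(r)}-\tau_i^{(r+1)}$ satisfy this relation too. They take only two values, and a proper convex combination of two different values equals neither. So the three digits agree in every place, and $\tau_0=\tau_1=\tau_2$. Hence $j\theta=j'\theta=0$, and $\min(j,j')\le m/2$. ∎

*Proof of Lemma 2.* Suppose that α is not separating. Then for some $R,I,\eta$ and infinitely many $k$ there are points $z,z'$ violating the definition. Put $A_p=\psi_k(z_p)-\psi_k(z_p')$. By (4) and the strict monotonicity of ψ, there is $\eta'>0$ such that, for large $k$ in this sequence,

$$\eta'\le|A|=O(1),\qquad\alpha\cdot A=O(\varepsilon_{k+1}).\tag{6}$$

For the first assertion, restrict α to a bounded set. By (D2), at rank $k$ the vector $A$ belongs to a set of $\exp O(k^I)$ vectors that does not depend on α. For each of these with $|A|\ge1/k$, the weights satisfying $|\alpha\cdot A|\le k\varepsilon_{k+1}$ have measure $O(k^2\varepsilon_{k+1})$. Since $\varepsilon_{k+1}\le\gamma^{-2^k}$, the total measure is summable in $k$. By the Borel–Cantelli lemma, (6) occurs infinitely often only for a null set of weights.

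Now let the weights be algebraic and linearly independent. Put $Q=2^{k+k^I}$, and note that $Q=\varepsilon_{k-1}^{-o(1)}$. By (3) and (D3),

$$A=A'+\varepsilon_kB,\qquad Z:=QA'/\varepsilon_{k-1}\in\mathbb Z^n,\qquad QB\in\mathbb Z^n,\qquad|B|\le\gamma .$$

From (6) we obtain, for large $k$,

$$Z\ne0,\qquad|Z|=O(Q/\varepsilon_{k-1}),\qquad\alpha\cdot Z=O(Q\varepsilon_k/\varepsilon_{k-1})=O(Q\varepsilon_{k-1}^{\,n-1}).\tag{7}$$

We show that infinitely many of the vectors $Z$ lie in one rational hyperplane. Let $V$ be a rational subspace of least dimension that contains $B$ for infinitely many $k$, and discard the other $k$. Let $Y$ be the coordinate vector of $QB$ in a fixed basis of the lattice $V\cap\mathbb Z^n$, so that $|Y|=O(Q)$. Put

$$U=(\varepsilon_{k-1}/\varepsilon_k)Z,\qquad X=(U,Y).$$

Apply (C) with $S$ the set of primes dividing γ. As linear forms take the coordinates of $X$, except that $U_1$ is replaced by $\alpha\cdot(U+QB)$, with $QB$ expressed in terms of $Y$. The value of this last form is $Q\,\alpha\cdot A/\varepsilon_k$. Each $U_p$ is divisible by $\varepsilon_{k-1}/\varepsilon_k$, which is a power of γ. So the product in (C) is at most a constant times

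$$\frac{Q\varepsilon_{k+1}}{\varepsilon_k}\Big(\frac Q{\varepsilon_k}\Big)^{n-1}Q^n\Big(\frac{\varepsilon_k}{\varepsilon_{k-1}}\Big)^n=\gamma^{-2}Q^{2n}\varepsilon_k^{\,n-1}.$$

Since $|X|=O(Q/\varepsilon_k)$, the product is less than $|X|^{-1/2}$ for large $k$. Hence a fixed nontrivial integer relation $u\cdot U+u'\cdot Y=0$ holds for infinitely many $k$.

The first term of this relation is a multiple of $\varepsilon_{k-1}/\varepsilon_k$ and the second is $O(Q)$, so both vanish for large $k$. The minimality of $V$ forces $u'=0$. Thus $u\neq0$, and $u\cdot Z=0$ infinitely often.

The products of α with a basis of the lattice $u^\perp\cap\mathbb Z^n$ are $n-1$ linearly independent algebraic numbers. So (D) gives $|\alpha\cdot Z|\ge c_1|Z|^{3/2-n}$ for these $Z$, with $c_1>0$. Together with (7), this implies $\varepsilon_{k-1}^{-1/2}=O(Q^n)$, which is false. ∎

To pass from separation of points to inequality (5), we use the following estimate.

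**LEMMA 3.** *Let μ be a finite signed Borel measure on $\mathscr E^n$, and let $\rho>0$. There is $\eta>0$ with the following property. Let $y:\mathscr E^n\to\mathbb R$ be continuous, and let $G\subset H$ be Borel sets such that $|x-x'|<\eta$ whenever $x\in G$, $x'\in H$ and $y(x)=y(x')$. Then*

$$\|y\mu\|\ge|\mu|(G)-|\mu|(H^c)-\rho .$$

*Proof of Lemma 3.* Choose compact subsets $K_+,K_-$ of the two sets of a Hahn decomposition, so that the complement of $K=K_+\cup K_-$ has $|\mu|$-measure less than $\rho/3$. Let $\eta>0$ be smaller than the distance between them.

Choose compact sets $G_\pm\subset G\cap K_\pm$ with $|\mu|(G_+\cup G_-)\ge|\mu|(G)-2\rho/3$, and put $W_\pm=y^{-1}(y(G_\pm))$. By hypothesis, $W_\pm$ does not meet $H\cap K_\mp$. In particular $y(G_+)$ and $y(G_-)$ are disjoint, and

$$\pm\mu(W_\pm)\ge|\mu|(G_\pm)-|\mu|\big(W_\pm\setminus(H\cap K)\big).$$

Add these two inequalities and use $\|y\mu\|\ge\mu(W_+)-\mu(W_-)$. ∎

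Say that $(a,m)$ has *overlap at most $s$* if there are infinitely many $k$ such that, for every real $t$, at most $s$ of the indices $q=0,\dots,m$ satisfy $D_k(t+qa)>k$. Let $\Omega(a)$ be the set of limit points of the sequence $\gamma^ka$ in $\mathbb R/\mathbb Z$.

**LEMMA 4.** *(a) If α is separating, $(a,m)$ has overlap at most $s$, and $m\ge2ns$, then (1) is universal.*

*(b) If $\theta\in\Omega(a)$, then $(a,m)$ has overlap at most $s_m(\theta)$.*

*(c) If $v(a)>h$, where $h$ is a positive integer, then $\Omega(a)$ contains a point of order greater than $h$, possibly infinite.*

*Proof of Lemma 4.* (a) Given μ and ρ, take a large $k$ from the definition of overlap. Let $G_q=H_q$ be the set of $x\in\mathscr E^n$ such that $D_k(x_p+qa)\le k$ for all $p$. Since α is separating, Lemma 3 applies to $y_q$. Each $x$ lies outside at most $ns$ of the sets $G_q$, so

$$\sum_q\|y_q\mu\|\ge(m+1-2ns)\|\mu\|-(m+1)\rho .$$

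Letting $\rho\to0$ gives (5).

(b) Take a sequence of ranks with $\gamma^ka\to\theta$. Suppose that for infinitely many of them some $t_k$ has more than $s_m(\theta)$ indices with $D_k(t_k+qa)>k$. Pass to a subsequence on which these indices are fixed and $\gamma^kt_k\to\tau$ modulo 1. By (D1), $\tau+q\theta\in C$ modulo 1 for each of these indices. This contradicts the definition of $s_m(\theta)$.

(c) Suppose that every point of $\Omega(a)$ has order at most $h$. Then $\Omega(a)$ is finite. Write $\gamma^ka\equiv\theta_k+\eta_k$, with $\theta_k\in\Omega(a)$ and real $\eta_k\to0$. The points $\gamma\theta_k$ and $\theta_{k+1}$ belong to $\Omega(a)$ and their distance tends to zero, so they are eventually equal. Then $\eta_{k+1}=\gamma\eta_k$ for large $k$, which forces $\eta_k=0$. So $j\gamma^ka$ is an integer for some $k$ and some $1\le j\le h$, contrary to $v(a)>h$. ∎

*Proof of Theorem 1.* (a) Let $j=v(a)\le2n$, and choose $K\ge1$ with $ja\in\gamma^{-K}\mathbb Z$. Consider a cell $J$ of rank $k>K$ whose $k$th digit is low. For every integer $i$, the translate $J+ija$ is a cell of rank $k$ with the same $k$th digit, so both cells have increment $\varepsilon_k$. The subdivision of a cell depends only on its rank and its increment. Hence $\psi(t+ija)-\psi(t)$ is constant on $J$.

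Every interval contains such a cell. By shrinking an interval $j$ times, we find a nondegenerate closed interval $E\subset[0,1]$ such that each of $E,E+a,\dots,E+(j-1)a$ lies in a cell of this kind. On $E^n$, every $y_q$ then differs by a constant from one of $y_0,\dots,y_{j-1}$. So every sum (1) restricts on $E^n$ to a sum of at most $2n$ terms. By (A), some continuous function on $E^n$ is not such a sum. A continuous extension of it to $\mathscr E^n$ has no representation (1).

(b) Lemma 4(c) provides $\theta\in\Omega(a)$ of order greater than $2n$. Since $4n\le\gamma-2$, Lemma 1 gives $s_{4n}(\theta)\le2$. The weights are separating by Lemma 2, and parts (b) and (a) of Lemma 4 finish the proof. ∎

When $a$ itself terminates, even uniform approximation fails. The function $y_0$ is not one-to-one on $E^n$, so the hidden layer takes the same value at two distinct points.

*Proof of Theorem 3.* By Lemmas 2 and 4(a), it suffices to show that $(a,2n)$ has overlap at most 1.

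Suppose that $2n<v(a)\le\gamma-1$. For large $k$ the points $q\gamma^ka$, $0\le q\le2n$, are distinct multiples of $1/v(a)$ modulo 1. An open arc of length $1/(\gamma-1)$ contains at most one of them, and (D1) gives the claim.

Suppose instead that the expansion of $a$ contains every block. Then $\Omega(a)$ is the whole circle. For each $r$, the set $C-C$ is covered by $3^r$ intervals of length $2\gamma^{-r}$, so it has measure zero. Choose θ such that none of $\theta,2\theta,\dots,2n\theta$ lies in $C-C$ modulo 1. Then $s_{2n}(\theta)=1$, and Lemma 4(b) applies. ∎

In Theorem 2 the overlap may be 2, although there are only $2n+1$ terms. The next lemma makes up the difference. If $b$ is not sparse, then every sufficiently large integer κ satisfies

$$N(b,\ell^\kappa)\ge2\ell^2\quad\text{for all large integers }\ell.\tag{8}$$

**LEMMA 5.** *Let $b$ and κ satisfy (8). For almost every α, all positive integers $R,I$ and all $\eta>0$, the following holds for every sufficiently large $k$ and every integer $\ell\in[k,k^I]$. Let $z,z'\in[-R,R]^n$ satisfy $\xi(z)=\xi(z')$. Suppose that for one index $p$,*

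$$D_k(z_p)>\ell^\kappa\quad\text{and}\quad D_k(z_p+b)>\ell^\kappa,$$

*while the other $2n-1$ coordinates of $z$ and $z'$ have depth at most $\ell$. Then $|z-z'|<\eta$.*

*Proof of Lemma 5.* Put $L=\ell^\kappa$, and let $T$ be the set of $t\in[-R,R]$ with $D_k(t)>L$ and $D_k(t+b)>L$. We first show that $\psi_k(T)$ is small.

By (D1), for $t\in T$ the digits of $t$ and $t+b$ in places $k+1,\dots,k+L$ are high. Let $k\le r\le L$, and suppose that $\operatorname{dist}(\gamma^rb,\mathbb Z)\ge1/(2\gamma)$. The difference

$$\{\gamma^r(t+b)\}-\{\gamma^rt\}$$

lies in $(-2/\gamma,2/\gamma)$ and is congruent to $\gamma^rb$, so it does not depend on $t\in T$. If $t$ and $t+b$ had the same digit in place $r+1$, its absolute value would be less than $2/\gamma^2\le1/(2\gamma)$, because both digits in place $r+2$ are high. So the digits in place $r+1$ differ, and the sign of the difference determines the digit of $t$.

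Thus at least $N(b,L)-k\ge\ell^2$ of the $L$ high digits of $t$ are prescribed. In a cell $J$ of rank $k$, the set $T$ is covered by at most $2^{L-\ell^2}$ cells of rank $k+L$. The function $\psi_k$ maps each of these into an interval of length $w(J)2^{-L}$. Consequently $\psi_k(T)$ is covered by $O(\gamma^k2^L)$ intervals of total length $O(2^{-\ell^2})$. Let $T^*$ be the $k\varepsilon_{k+1}$-neighborhood of $\psi_k(T)$. Since $L$ is bounded by a power of $k$, the measure of $T^*$ is also $O(2^{-\ell^2})$.

Restrict α to a compact box of positive vectors. Suppose that $z,z'$ violate the lemma at a large rank $k$, and put $A_i=\psi_k(z_i)-\psi_k(z'_i)$ for $i\ne p$. By (4),

$$\psi_k(z'_p)-\sum_{i\ne p}\frac{\alpha_i}{\alpha_p}A_i\in T^*.\tag{9}$$

Moreover, $|A_i|\ge1/k$ for some $i\ne p$. Otherwise the equation $\xi(z)=\xi(z')$ would make all $n$ differences $\psi(z_i)-\psi(z_i')$ of size $O(1/k)$, contrary to $|z-z'|\ge\eta$.

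For fixed $p$, $\psi_k(z_p')$ and $(A_i)$, integration in the corresponding variable $\alpha_i$ shows that (9) holds on a set of weights of measure $O(k2^{-\ell^2})$. By (D2) there are $\exp O(\ell)$ choices of these data. The series

$$\sum_k\sum_{\ell\ge k}k\,2^{-\ell^2}\exp O(\ell)$$

converges, and the Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 2.* Choose κ so that (8) holds for each $b=\pm a,\dots,\pm2na$. Almost every α is separating and satisfies Lemma 5 for all these $b$. Fix such an α.

Terminating numbers are sparse, so $v(a)>2n$. Since $2n\le\gamma-2$, Lemmas 1 and 4 show that $(a,2n)$ has overlap at most 2.

Fix μ, $\rho>0$ and a positive integer $h$, and take a large $k$ from the definition of overlap. Put $\ell_i=k^{\kappa^i}$. The intervals $(\ell_i,\ell_{i+1}]$, $0\le i<h$, are disjoint. So there is one of them, say $(\ell,\ell^\kappa]$, for which the set

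$$F=\{x\in\mathscr E^n:\ \ell<D_k(x_p+qa)\le\ell^\kappa\text{ for some }p,q\}$$

satisfies $|\mu|(F)\le n(2n+1)\|\mu\|/h$.

Let $x\notin F$. Each coordinate $x_p$ has $D_k(x_p+qa)>\ell^\kappa$ for at most two indices $q$, and depth at most $\ell$ for the remaining indices. Let each coordinate that has such indices divide a charge of 2 equally among them. Let $\chi_q(x)$ be the total charge received by $q$. It is a nonnegative integer, and $\sum_q\chi_q(x)\le2n$. Define

$$G_q=\{x\notin F:\chi_q(x)=0\},\qquad H_q=\{x\notin F:\chi_q(x)\le1\}.$$

If $\chi_q(x)=0$, all the numbers $x_p+qa$ have depth at most $\ell$. If $\chi_q(x)=1$, exactly one of them has greater depth. That number, and its translate by one of $\pm a,\dots,\pm2na$, then both have depth greater than $\ell^\kappa$. The separating property and Lemma 5, used with $I=\kappa^h$, therefore verify the hypothesis of Lemma 3 for $y_q,G_q,H_q$ once $k$ is large.

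For $x\notin F$ we have $\mathbf 1_{G_q}(x)-\mathbf 1_{H_q^c}(x)\ge1-\chi_q(x)$, and the sum of the right side over $q$ is at least 1. For $x\in F$ the sum of the left side is $-(2n+1)$. Hence

$$\sum_{q=0}^{2n}\|y_q\mu\|\ge\|\mu\|-(2n+2)|\mu|(F)-(2n+1)\rho .$$

Letting $h\to\infty$ and $\rho\to0$ gives (5). ∎

We now verify the two statements made about sparse numbers. If $b$ terminates, then $N(b,M)$ is bounded. If $b$ is rational and does not terminate, then $\gamma^rb$ modulo 1 enters a nonzero cycle. This cycle contains a point at distance at least $1/(2\gamma)$ from 0, since smaller distances are multiplied by γ at each step. So $N(b,M)$ grows linearly, and $b$ is not sparse.

For the dimension, let $P_r$ be the integer nearest to $\gamma^rb$, with ties rounded upward. If $r$ is not counted in $N$, then $P_{r+1}=\gamma P_r$. Otherwise $P_r$ leaves at most $2\gamma$ possibilities for $P_{r+1}$. The numbers $b\in[0,1]$ with $N(b,M)<\sqrt M$ are therefore covered by $\exp O(\sqrt M\log M)$ intervals of length $\gamma^{-M}$. Every sparse number in $[0,1]$ lies in infinitely many of these sets, so the sparse numbers have Hausdorff dimension zero.

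*Proof of Corollary 1.* Necessity is Theorem 1(a). If $a$ is rational and $v(a)>2n$, then none of $a,\dots,2na$ is sparse. There are countably many such $a$, so Theorem 2 gives (b), and with it (a) for rational shifts.

Let $a$ be irrational and α separating. By Lemma 4(c), there is $\theta\in\Omega(a)$ of order $v>2n(2n+1)$. The set $C$ lies in an arc of length $1/(2n+1)$. If $v$ is finite, take $m=v-1$; then

$$s_m(\theta)\le\frac v{2n+1}+1<\frac{m+1}{2n}.$$

If $v$ is infinite, the points $q\theta$ are equidistributed, uniformly over arcs, and again $s_m(\theta)<(m+1)/(2n)$ for large $m$. In both cases $m\ge2n\,s_m(\theta)$, and Lemma 4 shows that (1) is universal. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathscr E^n$ | the cube $[0,1]^n$ |
| $\varepsilon_k$ | $\gamma^{-(n^k-1)/(n-1)}$ |
| $w(J)$ | increment of ψ over the cell $J$ |
| $v(a)$ | least $j\ge1$ such that $ja$ terminates in base γ |
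| $C$, $c$ | Cantor set of high digits, and its Cantor function |
| $\psi_k$ | approximation of ψ by copies of $c$ on the cells of rank $k$ |
| $D_k(t)$ | depth of $t$ at rank $k$ |
| $s_m(\theta)$ | largest number of $q\in\{0,\dots,m\}$ with $q\theta$ in one translate of $C$ modulo 1 |
| $\Omega(a)$ | limit points of $\gamma^ka$ modulo 1 |
| $N(b,M)$ | number of $r\in\{1,\dots,M\}$ with $\operatorname{dist}(\gamma^rb,\mathbb Z)\ge1/(2\gamma)$ |
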